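\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.4cm]{geometry}

\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\Cov}{Cov}
\renewcommand{\hat}{\widehat}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[Asymptotic normality in a branching network]
{Asymptotic normality in a partially observed\\ branching network:
an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hasanli, Mandjes and Wang recently showed that the parameters of a
Poisson--Bernoulli branching network can be estimated from the total
numbers of messages that each individual sends and receives. Their main
theorem says that a moment estimator is consistent and asymptotically
normal. Its proof rests on the Foster--Lyapunov criterion and on the
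limit theory of mixing sequences.

\noindent
We give a short proof that needs no ergodic theory and quotes no central
limit theorem. By induction on the degree, the Poisson equation of the
network can be solved in polynomials. Two such solutions let the textbook
characteristic-function argument for independent summands go through.
The proof also covers networks in which some immigration rates are zero.
\end{abstract}

\maketitle

\section{Introduction}

In a communication network a message tends to provoke a reply. This
leaves a trace in the data even if one records only how many messages
each person sends and receives. Hasanli, Mandjes and Wang \cite{HMW}
turned this trace into an explicit estimator of all pairwise parameters
of a branching model of such a network.

The estimator is a smooth function of time averages, so its asymptotic
normality is a matter of proving a central limit theorem for dependent
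summands. These summands are polynomials in the state of the network.
We show that this fact makes the general theory of dependent sequences
unnecessary.

\smallskip

{\it Model \& objectives ---}
New messages from individual $i$ to individual $j$ arise at Poisson rate
$\lambda_{ij}$ per time slot, and any message from $i$ to $j$ is answered
in the next slot with probability $m_{ij}$. Our aim is to prove
\cite[Thm.~1]{HMW}, on the consistency and joint asymptotic normality of
the estimators of all $\lambda_{ij}$ and $m_{ij}$, directly from the
definition of the model.

\smallskip

{\it Literature \& contribution ---}
The proof in \cite{HMW} is the only one that we know of. It derives
geometric ergodicity from a drift condition \cite[Thm.~15.0.1]{MT},
passes to $\beta$-mixing and then to $\alpha$-mixing, applies the central
limit theorem for mixing sequences \cite[Thm.~18.5.3]{IL}, and bounds the
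limiting covariances by Davydov's inequality.

The model is a multivariate integer-valued autoregression in the sense of
\cite{FS}. In one dimension, the Poisson stationary law is classical
\cite{AA}, and asymptotic normality of the sample autocovariances is
proved in \cite{PO}. For multitype branching processes with a primitive
mean matrix, Barczy, Ned\'enyi and Pap \cite{BNP} treat sums of the
process itself by the martingale central limit theorem. Baldassarri,
Mandjes and Wang \cite{BMW} study a related partially observed model by
means of a central limit theorem for stationary processes. The last two
papers use triangular moment recursions, as we do, in their case to
compute moments and covariances.

The ideas that we combine have a long history. Markov processes that
preserve polynomials are studied in \cite{CKT}, in discrete time in
\cite{ABZ}, and under partial observation in \cite{KR}. The Poisson
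equation is the basis of the martingale approach to central limit
theorems of Gordin and Lif\v{s}ic \cite{GL}; see also
\cite[\S5.3]{RR}. The function $\psi$ in the proof of
Lemma~\ref{lem:clt} is a perturbed test function in the manner of
Papanicolaou, Stroock and Varadhan \cite{PSV}. It can also be viewed as
a truncation of the perturbed eigenfunction in Nagaev's method \cite{Na}.

The contribution of this note is to see that, for the network of
\cite{HMW}, these ideas reduce the limit theory to one induction
(Lemma~\ref{lem:poisson}) and one Taylor expansion
(Lemma~\ref{lem:clt}). Irreducibility, drift conditions, mixing,
martingales and laws of large numbers play no role. No result of
\cite{HMW} is used. The only limit theorems that we import are L\'evy's
continuity theorem, Slutsky's lemma and the delta method, which one would
use for independent data as well.

\smallskip

{\it Organization ---}
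The model is defined in Section~\ref{sec:model}, and its stationary law
and covariances are computed in Section~\ref{sec:mom}.
Section~\ref{sec:as} recalls the estimator and proves the theorem.
Section~\ref{sec:conc} comments on the scope of the argument.

\section{Model and notations}\label{sec:model}

There are $d$ individuals. For $i\neq j$, the number $X_{ij,n}$ of
messages from $i$ to $j$ in slot $n\in\mathbb Z$ obeys
\[
X_{ij,n+1}=I_{ij,n+1}+\sum_{\ell=1}^{X_{ji,n}}\xi_{ji,n+1,\ell},
\]
with $I_{ij,n+1}\sim\operatorname{Poisson}(\lambda_{ij})$ and
$\xi_{ji,n+1,\ell}\sim\operatorname{Bernoulli}(m_{ji})$. These variables
are independent of each other and of the process up to time $n$.
Throughout,
\begin{equation}\label{eq:stable}
\lambda_{ij}\geqslant0,\qquad 0\leqslant m_{ij}\leqslant1,\qquad
m_{ij}m_{ji}<1\qquad(i\neq j).
\end{equation}
Thus $X_n:=(X_{ij,n})_{i\neq j}$ is a Markov chain on
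$\mathbb N_0^{d(d-1)}$, and for every real vector $s=(s_{ij})_{i\neq j}$,
\begin{equation}\label{eq:pgf}
\E\Big[\prod_{i\neq j}(1+s_{ij})^{X_{ij,1}}\,\Big|\,X_0=x\Big]
=\prod_{i\neq j}e^{\lambda_{ij}s_{ij}}(1+m_{ji}s_{ij})^{x_{ji}}.
\end{equation}
As in \cite{HMW}, the chain is taken to be stationary;
Lemma~\ref{lem:law} shows that this determines its law. The data are the
totals
\[
Y_{i,n}:=\sum_{j\neq i}X_{ij,n},\qquad
Z_{i,n}:=\sum_{j\neq i}X_{ji,n},\qquad
1\leqslant i\leqslant d,\quad 1\leqslant n\leqslant N,
\]
and the unknown parameter is $\bs\theta:=(\lambda_{ij},m_{ij})_{i\neq j}$.

For a multi-index $k=(k_{ij})_{i\neq j}$, write
$x^k:=\prod x_{ij}^{k_{ij}}$ and $|k|:=\sum k_{ij}$. Differentiating
\eqref{eq:pgf} at $s=0$ shows that the conditional factorial moment of
order $k$ is
\[
\prod_{i\neq j}\ \sum_{\ell=0}^{k_{ij}}\binom{k_{ij}}{\ell}
\lambda_{ij}^{k_{ij}-\ell}\,m_{ji}^{\ell}\,
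x_{ji}(x_{ji}-1)\cdots(x_{ji}-\ell+1).
\]
An ordinary moment equals the factorial moment of the same order plus a
linear combination of those of lower order. Hence
\begin{equation}\label{eq:lead}
\E[X_1^k\mid X_0=x]=\prod_{i\neq j}(m_{ji}x_{ji})^{k_{ij}}
+\big(\text{a polynomial in $x$ of degree less than $|k|$}\big).
\end{equation}

\section{Moments in stationarity}\label{sec:mom}

\subsection{Lag-0 moments}
Put
\begin{equation}\label{eq:mu}
\mu_{ij}:=\frac{\lambda_{ij}+m_{ji}\lambda_{ji}}{1-m_{ij}m_{ji}},
\qquad\text{so that}\qquad
\mu_{ij}=\lambda_{ij}+m_{ji}\mu_{ji}.
\end{equation}

\begin{lemma}\label{lem:law}
The chain has exactly one stationary law. Under it, the coordinates
$X_{ij,0}$ are independent and Poisson with means $\mu_{ij}$.
\end{lemma}

\begin{proof}
Let $X_0$ have an arbitrary law. For $s\in[-1,0]^{d(d-1)}$ define
\[
H(s):=e^{-\mu\cdot s}\,\E\prod_{i\neq j}(1+s_{ij})^{X_{ij,0}},
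\qquad (Bs)_{ij}:=m_{ij}s_{ji}.
\]
By \eqref{eq:mu}, $\mu\cdot Bs=(\mu-\lambda)\cdot s$. So, by
\eqref{eq:pgf}, the law is stationary if and only if $H(s)=H(Bs)$ for all
$s$. Now $H$ is continuous with $H(0)=1$, and $B^ns\to0$ because
$(B^2s)_{ij}=m_{ij}m_{ji}s_{ij}$. Stationarity is therefore equivalent to
$H\equiv1$, which characterizes the stated product law.
\end{proof}

\subsection{Lag-1 and lag-2 moments}
For $i\neq j$, let
\[
\rho^Y_{ij}:=\Cov(Y_{i,0},Y_{j,1}),\qquad
\rho^{YZ}_{ij,2}:=\Cov(Y_{i,0},Z_{j,2}).
\]
The following identities are \cite[Eq.~(6)]{HMW}.

\begin{lemma}\label{lem:cov}
For $i\neq j$, we have $\rho^Y_{ij}=m_{ij}\mu_{ij}$ and
$\rho^{YZ}_{ij,2}=m_{ij}m_{ji}\mu_{ij}$.
\end{lemma}

\begin{proof}
Since $\E[X_{ij,n+1}\mid X_n]=\lambda_{ij}+m_{ji}X_{ji,n}$,
\[
\E[Y_{j,1}\mid X_0]=\text{const}+\sum_{\ell\neq j}m_{\ell j}X_{\ell j,0},
\qquad
\E[Z_{j,2}\mid X_0]
=\text{const}+\sum_{\ell\neq j}m_{\ell j}m_{j\ell}X_{\ell j,0}.
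\]
The only coordinate of $X_0$ that these sums share with $Y_{i,0}$ is
$X_{ij,0}$. By Lemma~\ref{lem:law}, the coordinates are independent and
this one has variance $\mu_{ij}$.
\end{proof}

\section{Estimation and asymptotic normality}\label{sec:as}

\subsection{Estimator and identifiability}
Suppose that, in addition to \eqref{eq:stable},
\begin{equation}\label{eq:pos}
m_{ij}>0,\qquad \lambda_{ij}+\lambda_{ji}>0\qquad(i\neq j).
\end{equation}
Then every $\mu_{ij}$ is positive, and so are the covariances in
Lemma~\ref{lem:cov}. That lemma and \eqref{eq:mu} give
\begin{equation}\label{eq:inv}
m_{ij}=\frac{\rho^{YZ}_{ji,2}}{\rho^Y_{ji}},\qquad
\lambda_{ij}=\frac{\rho^Y_{ij}\,\rho^Y_{ji}}{\rho^{YZ}_{ji,2}}-\rho^Y_{ji}.
\end{equation}
Let $\hat{\bs\eta}_N$ be the vector of all the averages
\begin{align*}
\hat\mu^Y_{i,N}&:=\frac1N\sum_{n=1}^NY_{i,n},&
\hat q^{\,Y}_{ij,N}&:=\frac1{N-1}\sum_{n=1}^{N-1}Y_{i,n}Y_{j,n+1},\\
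\hat\mu^Z_{i,N}&:=\frac1N\sum_{n=1}^NZ_{i,n},&
\hat q^{\,YZ}_{ij,N}&:=\frac1{N-2}\sum_{n=1}^{N-2}Y_{i,n}Z_{j,n+2},
\end{align*}
where $i\neq j$. Its mean $\bs\eta$ does not depend on $N$. The estimator
$\hat{\bs\theta}_N$ of \cite{HMW} is obtained by inserting
\[
\hat\rho^{\,Y}_{ij,N}:=\hat q^{\,Y}_{ij,N}-\hat\mu^Y_{i,N}\hat\mu^Y_{j,N},
\qquad
\hat\rho^{\,YZ}_{ij,2,N}:=\hat q^{\,YZ}_{ij,N}-\hat\mu^Y_{i,N}\hat\mu^Z_{j,N}
\]
into \eqref{eq:inv}. If a denominator vanishes, we give it any fixed
value. Thus
\begin{equation}\label{eq:Phi}
\hat{\bs\theta}_N=\Phi(\hat{\bs\eta}_N),\qquad \bs\theta=\Phi(\bs\eta),
\end{equation}
where $\Phi$ is a rational map whose denominators are nonzero at
$\bs\eta$. In particular, $\Phi$ is differentiable at $\bs\eta$. We write
$J$ for its Jacobian there.

\subsection{Consistency and asymptotic normality}
We use three standard facts about random vectors
\cite[Thm.~2.13, Lemma~2.8, Thm.~3.1]{vdV}.
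\begin{itemize}
\item[$\circ$] \emph{L\'evy's continuity theorem.} If the characteristic
functions of $U_N$ converge pointwise to that of $U$, then
$U_N\xrightarrow{d}U$.
\item[$\circ$] \emph{Slutsky's lemma.} If $U_N\xrightarrow{d}U$ and
$U_N'-U_N\xrightarrow{\mathbb P}0$, then $U_N'\xrightarrow{d}U$.
\item[$\circ$] \emph{The delta method.} If
$\sqrt N(U_N-\bs\eta)\xrightarrow{d}U$ and $\Phi$ is differentiable at
$\bs\eta$ with Jacobian $J$, then
$\sqrt N(\Phi(U_N)-\Phi(\bs\eta))\xrightarrow{d}JU$.
\end{itemize}

Every summand in $\hat{\bs\eta}_N$ is a polynomial in
$W_n:=(X_n,X_{n+1},X_{n+2})$. The sequence $(W_n)$ is a stationary Markov
chain with transition operator
\[
Pf(u,v,x):=\E[f(v,x,X_1)\mid X_0=x].
\]
Let $\mathcal P$ be the space of real polynomials in the coordinates of
$(u,v,x)$. By \eqref{eq:lead}, $P$ maps $\mathcal P$ into itself. Write
$\pi(f):=\E f(W_0)$. For $f\in\mathcal P$ we have $\pi(|f|)<\infty$,
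since Poisson variables have moments of all orders, and $\pi(Pf)=\pi(f)$
by stationarity.

The first step is to solve the Poisson equation within $\mathcal P$.

\begin{lemma}\label{lem:poisson}
For every $f\in\mathcal P$ there is a $g\in\mathcal P$ such that
$g-Pg=f-\pi(f)$.
\end{lemma}

\begin{proof}
Consider the linear space
$\mathcal R:=\{c+g-Pg: c\in\mathbb R,\ g\in\mathcal P\}$. Taking
$g=f+Pf$ shows that
\[
f-P^2f\in\mathcal R\qquad\text{for every }f\in\mathcal P.
\]
For $f=x^k$ with $k\neq0$, two applications of \eqref{eq:lead} give
\begin{equation}\label{eq:tri}
f-P^2f=(1-a_k)\,x^k
+\big(\text{a polynomial in $x$ of degree less than $|k|$}\big),
\end{equation}
where $a_k:=\prod_{i\neq j}(m_{ij}m_{ji})^{k_{ij}}<1$. By induction on
the degree, $\mathcal R$ contains every polynomial in $x$ alone.

For any $f\in\mathcal P$, the polynomial
$P^2f(u,v,x)=\E[f(x,X_1,X_2)\mid X_0=x]$ depends on $x$ alone. Hence
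$f=(f-P^2f)+P^2f\in\mathcal R$, say $f=c+g-Pg$. Applying $\pi$ gives
$c=\pi(f)$.
\end{proof}

The second step imitates the proof of the classical central limit
theorem. There, each summand multiplies the characteristic function by
approximately $1-\sigma^2/(2N)$. Here the same is true after a small
correction, which Lemma~\ref{lem:poisson} supplies.

\begin{lemma}\label{lem:clt}
Let $\bs f$ be a finite vector of polynomials, and let $\bs g$ be a vector
of polynomials with $\bs g-P\bs g=\bs f-\pi(\bs f)$. Then
\[
\frac1{\sqrt N}\sum_{n=1}^N\big(\bs f(W_n)-\pi(\bs f)\big)
\xrightarrow{d}\mathcal N(0,\Gamma),\qquad
\Gamma:=\pi\big(\bs g\bs g^\top-(P\bs g)(P\bs g)^\top\big).
\]
\end{lemma}

\begin{proof}
Fix a real vector $t$, and put $f:=t^\top(\bs f-\pi(\bs f))$,
$g:=t^\top\bs g$ and $\sigma^2:=t^\top\Gamma t$. Then
$\sigma^2=\pi\big(P(g^2)-(Pg)^2\big)\geqslant0$, so $\Gamma$ is a
covariance matrix. Since $g=f+Pg$, we also have
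$\sigma^2=\pi(f^2+2fPg)$. By Lemma~\ref{lem:poisson} there is thus an
$h\in\mathcal P$ for which the second of the following identities holds:
\begin{equation}\label{eq:match}
f+Pg=g,\qquad \tfrac12f^2+fPg+Ph=h+\tfrac12\sigma^2.
\end{equation}
Set
\[
z:=\frac{\mathrm i}{\sqrt N},\qquad \psi:=1+zg+z^2h,\qquad
\kappa:=1+\tfrac12\sigma^2z^2=1-\frac{\sigma^2}{2N}.
\]
As $zf$ is purely imaginary, $e^{zf}=1+zf+\frac12z^2f^2+r$ with
$|r|\leqslant|zf|^3$. Multiply this by $P\psi=1+zPg+z^2Ph$ and subtract
$\kappa\psi$. By \eqref{eq:match}, all terms up to order $z^2$ cancel,
leaving
\[
e^{zf}P\psi-\kappa\psi
=z^3\big(fPh+\tfrac12f^2Pg-\tfrac12\sigma^2g\big)
+\tfrac12z^4\big(f^2Ph-\sigma^2h\big)+r\,P\psi.
\]
Polynomials are integrable, so for some $C$ independent of $N$,
\begin{equation}\label{eq:eigen}
\pi\big(|e^{zf}P\psi-\kappa\psi|\big)\leqslant CN^{-3/2}.
\end{equation}

Let $S_n:=f(W_1)+\dots+f(W_n)$, with $S_0:=0$, and let
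$b_n:=\E[e^{zS_n}\psi(W_{n+1})]$. Conditioning on $W_1,\dots,W_{n+1}$
gives
\[
b_{n+1}-\kappa b_n
=\E\big[e^{zS_n}\,(e^{zf}P\psi-\kappa\psi)(W_{n+1})\big].
\]
By \eqref{eq:eigen} and $|e^{zS_n}|=1$, this has modulus at most
$CN^{-3/2}$. For large $N$ we have $0\leqslant\kappa\leqslant1$, and
$N$ iterations yield
\[
|b_N-\kappa^Nb_0|\leqslant CN^{-1/2}.
\]
Both $|b_0-1|$ and $|b_N-\E e^{zS_N}|$ are at most $\pi(|\psi-1|)$, which
tends to $0$ as $N\to\infty$. Therefore
\[
\lim_{N\to\infty}\E e^{\mathrm iS_N/\sqrt N}
=\lim_{N\to\infty}\Big(1-\frac{\sigma^2}{2N}\Big)^N
=e^{-t^\top\Gamma t/2}.
\]
As $t$ was arbitrary, L\'evy's continuity theorem completes the proof.
\end{proof}

We can now prove the main result. The case in which every $\lambda_{ij}$
is positive is \cite[Thm.~1]{HMW}.

\begin{theorem}[Consistency and asymptotic normality]\label{thm:main}
In the Poisson--Bernoulli model, let $m_{ij}>0$, $m_{ij}m_{ji}<1$ and
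$\lambda_{ij}+\lambda_{ji}>0$ whenever $i\neq j$. There is a covariance
matrix $\Sigma$ with finite entries such that, as $N\to\infty$,
\[
\hat{\bs\theta}_N\xrightarrow{\mathbb P}\bs\theta
\qquad\text{and}\qquad
\sqrt N\big(\hat{\bs\theta}_N-\bs\theta\big)
\xrightarrow{d}\mathcal N(0,\Sigma).
\]
\end{theorem}

\begin{proof}
Let $\bs f$ be the vector of polynomials for which $\bs f(W_n)$ lists the
summands $Y_{i,n}$, $Z_{i,n}$, $Y_{i,n}Y_{j,n+1}$ and $Y_{i,n}Z_{j,n+2}$
of $\hat{\bs\eta}_N$. Then $\pi(\bs f)=\bs\eta$. For a component $f$ of
$\bs f$, averaging over $N-1$ or $N-2$ terms instead of $N$ changes the
average by at most $4\pi(|f|)/N$ in $L^1$, which remains negligible after
multiplication by $\sqrt N$. So Lemmas~\ref{lem:poisson}
and~\ref{lem:clt} and Slutsky's lemma give
\[
\sqrt N(\hat{\bs\eta}_N-\bs\eta)\xrightarrow{d}\mathcal N(0,\Gamma).
\]
By \eqref{eq:Phi} and the delta method, the second assertion holds with
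$\Sigma=J\Gamma J^\top$. This matrix is finite because the entries of
$\Gamma$ are means of polynomials. The first assertion follows from the
second on dividing by $\sqrt N$.
\end{proof}

\begin{remark}
The matrix $\Gamma$ equals the long-run covariance used in the appendix
of \cite{HMW}, although the proof above does not need this. Indeed, by
\eqref{eq:tri}, $P^2$ acts triangularly on the polynomials in $x$ of
bounded degree, taken modulo constants, and its diagonal entries $a_k$
lie in $[0,1)$. Hence $P^np\to\pi(p)$ geometrically fast in $L^2(\pi)$
for every $p\in\mathcal P$. With $\bs f_0:=\bs f-\pi(\bs f)$, it follows
by telescoping that $P\bs g-\pi(\bs g)=\sum_{n\geqslant1}P^n\bs f_0$.
Therefore
\[
\Gamma=\pi\big(\bs f_0\bs f_0^\top+\bs f_0(P\bs g)^\top
+(P\bs g)\bs f_0^\top\big)
=\sum_{n\in\mathbb Z}\Cov\big(\bs f(W_0),\bs f(W_n)\big).
\]
The construction in Lemma~\ref{lem:poisson} never raises the degree, so
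in Theorem~\ref{thm:main} one may take $\bs g$ of degree at most two. The
series is then replaced by a finite expression in moments of $W_0$ of
order at most four.
\hfill$\Diamond$
\end{remark}

\begin{remark}
In \cite{HMW}, limit theorems for the separate pairs $\{i,j\}$ are
combined by an appeal to independence. The latent pair processes are
independent, but the corresponding statistics are not: those of $\{1,2\}$
and $\{1,3\}$ both contain $\hat\mu^Y_{1,N}$. That step can be repaired
with the joint mixing bound in the appendix of \cite{HMW}. It does not
arise here, since Lemma~\ref{lem:clt} treats the whole network at once.
\hfill$\Diamond$
\end{remark}

\section{Concluding remarks}\label{sec:conc}

Once the stationary law is known, stability enters the limit theory only
through the inequality $a_k<1$, which allows us to divide by $1-a_k$ in
\eqref{eq:tri}. The argument says nothing about convergence in total
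variation, and the theorem does not require it. Two extensions come with
the proof.

\begin{itemize}
\item[$\circ$] \emph{Zero immigration rates.}
Positivity was used only to keep the denominators in \eqref{eq:inv}
nonzero, for which \eqref{eq:pos} is enough. Theorem~\ref{thm:main}
therefore covers the sparse network of Experiment~3 in \cite{HMW}, where
approximate normality was observed by simulation.

\item[$\circ$] \emph{Other moment equations.}
Lemmas~\ref{lem:poisson} and~\ref{lem:clt} hold for polynomials of any
degree. The same proof thus applies to any function of finitely many
empirical moments with lags at most two, provided that it is
differentiable at the population moments.
\end{itemize}

\end{document}
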